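\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{{\mathcal E}}
\newcommand{\Ln}{{\mathcal L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip}

\title{An Exact Formula for the Worst-Case Weighted $s$-Energy\\ of Directed Averaging Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known bounds on the $s$-energy of an averaging system require reciprocal communication and a lower bound on the nonzero weights. We drop both requirements and weight each agent by its influence. For $n$ agents in $[0,1]$, driven by arbitrary stochastic matrices, we show that the supremum of this weighted $s$-energy is exactly
\[
\frac{1}{2s}\Bigl(\frac{2^{1-s}s}{s-1}\Bigr)^{n-2}\qquad(1<s\le 2),
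\]
and that it is infinite when $s\le 1$ and $n\ge 3$. The proof minimizes over a family of convex functions indexed by interlacing arrays. As an application, we consider odd attractive couplings whose gain decreases with distance, on networks with self-weights at least $1/2$. We find an integral test that decides whether such a coupling synchronizes on the same time-varying $n$-agent networks as the linear one.
\end{abstract}

\section{Introduction}

When agents average their positions over a network that changes arbitrarily, one cannot bound the time to convergence, but one can still bound the total activity. This is the purpose of Chazelle's {\em $s$-energy}~\cite{total}, which sums the $s$-th powers of the edge lengths over all time. He proved a bound of $(3/\rho s)^{n-1}$ for $0<s\le1$, where $\rho$ bounds the nonzero weights from below~\cite{sharp}. For small $s$ and $\rho\le 1/3$, this is tight up to a factor exponential in $n$. Chazelle and Karntikoon~\cite{ck} refined the bound in terms of the number of connected components.

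All of these results need the parameter $\rho$, and they need the graphs to be undirected or cut-balanced. Here we treat {\em all} sequences of stochastic matrices. The energy then has to be weighted, and once it is, its worst case has a closed form.

A game shows what the result says. One liter of water is spread over $n$ cups, at temperatures in $[0,1]$. A move pours any amount from one cup into another. If it mixes volumes $p$ and $q$ whose temperatures differ by $r$, the player earns $r^s\,pq/(p+q)$. The player picks the initial state and may go on forever. For $s=2$, the earnings equal the loss of variance, so they never exceed $1/4$. For $s=1$, three cups suffice to earn any amount. For $s=3/2$, the supremum of the earnings is exactly $\frac13(3/\sqrt2)^{n-2}$.

\paragraph{Averaging systems.}
An {\em averaging system} is a finite or infinite sequence $x(t+1)=P_t\,x(t)$, where $x(1)\in[0,1]^n$ and each $P_t$ is an arbitrary row-stochastic matrix. We equip it with probability row vectors $\pi(t)$ such that
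\[
\pi(t)=\pi(t+1)P_t ,
\]
and we call $\pi_i(t)$ the {\em influence} of agent $i$. These vectors are Kolmogorov's absolute probabilities~\cite{kolm}. Over a finite horizon the last one can be chosen freely, and over an infinite horizon they exist by compactness. If the matrices lead to consensus, then $\pi_i(t)$ is the coefficient of $x_i(t)$ in the limit. A move in the game is an averaging step, with volumes as influences; we borrow the picture of cups from Sonin~\cite{sonin}.

\paragraph{The weighted $s$-energy.}
In a directed network, an agent can shuttle forever between two others who ignore it. The unweighted energy is then infinite for all $s$. Such an agent has no influence, which suggests defining $\En(s)=\sum_t\ell_t$, where
\begin{equation}\label{def}
\ell_t=\sum_i\pi_i(t+1)\sum_{j<k}P_t(i,j)P_t(i,k)\,|x_j(t)-x_k(t)|^s .
\end{equation}
In the game, $\ell_t$ is the payoff of move $t$. For $s=2$, it is the decrease of the $\pi$-weighted variance, an identity used by Touri and Nedi\'c~\cite{tn}. We write $\En_n(s)$ for the supremum of $\En(s)$ over all $n$-agent systems and all choices of influences.

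\paragraph{The results.}
Our main theorem evaluates this supremum. The upper bound is proved in \S\ref{bound} and the lower bound in \S\ref{lower}.A.

\begin{theorem}\label{main}
For any $n\ge2$ and $1<s\le2$,
\[
\En_n(s)=\frac1{2s}\Bigl(\frac{2^{1-s}s}{s-1}\Bigr)^{n-2}.
\]
If $n\ge3$ and $0<s\le1$, then $\En_n(s)=\infty$.
\end{theorem}

For $s\ge2$, the supremum is $1/4$, and a single move attains it. The formula has a pole of order $n-2$ at $s=1$, which governs the contribution of short edges. To make this precise, take a nondecreasing $\omega:[0,1]\to[0,\infty)$. Define $\Ln(\omega)$ and its supremum $\Ln_n(\omega)$ as before, but with the power $r^s$ of each distance $r$ in~(\ref{def}) replaced by $r\,\omega(r)$. Put
\[
\|\omega\|_n=\omega(1)+\int_0^1\omega(r)\Bigl(\ln\frac1r\Bigr)^{n-3}\frac{dr}r .
\]

\begin{theorem}\label{gauge}
For $n\ge3$, there are constants $c_n,C_n>0$ such that $c_n\|\omega\|_n\le\Ln_n(\omega)\le C_n\|\omega\|_n$ for every nondecreasing $\omega\ge0$. In particular, for fixed $n$, the distances of size at least $\eps\le1/2$ contribute $\Theta\bigl((\ln\frac1\eps)^{n-2}\bigr)$ to the weighted $1$-energy in the worst case.
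\end{theorem}

We use this to decide when synchronization depends on the network alone, and not on the law of attraction. A {\em network} is an infinite sequence of stochastic matrices with diagonal entries at least $1/2$. A {\em coupling} is a function $f(r)=r(1-\omega(|r|))$ on $[-1,1]$, where $\omega$ is continuous and nondecreasing, $\omega(0)=0$, and $\omega(1)<1$. We say that $f$ {\em synchronizes} on a network if the diameter of the orbit
\begin{equation}\label{nonlin}
x_i(t+1)=x_i(t)+\sum_jP_t(i,j)\,f\bigl(x_j(t)-x_i(t)\bigr)
\end{equation}
tends to $0$ for every starting time and every initial state in $[0,1]^n$. The linear coupling is the case $\omega=0$.

\begin{theorem}\label{coupling}
Let $n\ge3$. A coupling $f$ synchronizes on exactly the same $n$-agent networks as the linear coupling if and only if $\|\omega\|_n<\infty$.
\end{theorem}

Any coupling with $\omega(r)=O(r^\alpha)$ for some $\alpha>0$ passes the test for all $n$. The continuously differentiable coupling given by $\omega(r)=\frac12(\ln\frac er)^{-\alpha}$ passes it exactly when $n<\alpha+2$. Some comments on earlier work are in order.

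\begin{enumerate}
\item
Take a cut-balanced system with positive diagonal and nonzero weights at least $\rho$. It admits influences bounded away from zero~\cite{tn}, so our energy agrees with the total $s$-energy of~\cite{total} up to factors depending on $n,\rho$. Theorem~\ref{main} does not imply the bounds of~\cite{sharp,ck}, which concern $s\le1$. It shows that this is precisely the range in which some hypothesis on the matrices is needed.

\item
Let $(X_t)$ be a martingale in $[0,1]$ such that each $X_t$ takes at most $n$ values. Read backward, its values, laws, and one-step conditional laws form an averaging system. By Jensen's inequality, $\sum_t\E|X_{t+1}-X_t|^s\le2\En_n(s)$ for $1<s\le2$. Without the limit on the number of values, no bound holds for any $s<2$. Sonin~\cite{sonin} found a different special property of these martingales, the existence of deterministic barriers.

\item
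The exponent $n-2$ has a precedent in the coin problem~\cite{bv,bgz}. Steinberger~\cite{stein} showed that, for fixed $n$, the smallest bias detectable by a read-once branching program of width $n$ and length $T$ has order $(\log T)^{2-n}$. Our lower bound constructions are continuous relatives of the alternating AND--OR formulas used there~\cite{amano,bv}. Our upper bound uses a different method, has no dependence on $T$, and is exact.

\item
The criteria of Moreau~\cite{moreau} and of Lin, Francis, and Maggiore~\cite{lfm} for {\em uniform} synchronization on directed networks are insensitive to the coupling. Theorem~\ref{coupling} assumes no uniformity, and then the coupling can matter.
\end{enumerate}

\section{Scaffolds}\label{scaf}

For any convex $F$, the sum $\sum_i\pi_i(t)F(x_i(t))$ is nonincreasing~\cite{tn}. For its decrease to cover the $s$-energy of a short edge of length $r$, the function $F$ needs curvature about $r^{s-2}$ along that edge. No single function has this much curvature everywhere. However, $n$ agents leave only $n-1$ gaps, and one singularity of the form $|z-u|^s$ in each gap is enough. We now build convex functions whose singularities can be moved. Fix $1<s\le2$ and put
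\[
\sigma=s-1,\qquad \lambda=\frac{s}{2^\sigma\sigma},\qquad m=n-2 .
\]

\paragraph{Arches.}
Let $v\le u\le w$ and $G=w-v$. For $z\in(v,w)$, put $d=\min\{z-v,w-z\}$ and
\begin{align*}
A(z;v,u,w)&=\frac{(w-z)(u-v)^s+(z-v)(w-u)^s}{G}-|z-u|^s,\\
B(z;v,w)&=\lambda\sigma G^\sigma d-d^s .
\end{align*}
Set both functions to $0$ for $z\notin(v,w)$. The {\em arch} over $[v,w]$ with {\em pivot} $u$ is $\phi=A-B/\lambda$. It is jointly continuous in its four arguments. On $(v,w)$, the derivatives $A'$ and $B'$ with respect to $z$ are absolutely continuous ($B'$ vanishes at the midpoint), and
\begin{equation}\label{curv}
A''=-s\sigma|z-u|^{\sigma-1},\qquad B''=-s\sigma d^{\,\sigma-1}.
\end{equation}

We need two estimates at the endpoint $w$. Their mirror images hold at $v$. The first is
\begin{equation}\label{slope}
-A'(w^-)\ \ge\ \sigma G^\sigma\ =\ -B'(w^-)/\lambda .
\end{equation}
By scaling, it suffices to check it for $[v,w]=[0,1]$, where
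\[
-A'(1^-)=(1-u)^\sigma(\sigma+u)+u^s\ge(1-u)(\sigma+u)+u^2\ge\sigma .
\]
The second estimate concerns moving $w$ while $z,v,u$ stay fixed:
\begin{equation}\label{grow}
\partial_wA\ \ge\ \sigma G^{\sigma-1}(z-v)\ \ge\ \partial_wB/\lambda .
\end{equation}
The left inequality follows from~(\ref{slope}), because $\partial_wA=-A'(w^-)(z-v)/G$. For the right one, take $[v,w]=[0,1]$ and write $y=1-z$. Then
\begin{equation}\label{dB}
\partial_wB/\lambda=
\begin{cases}
\sigma^2z&\text{if }y\ge1/2,\\
\sigma\bigl(1+\sigma y-(2y)^\sigma\bigr)&\text{if }y\le1/2 .
\end{cases}
\end{equation}
Both expressions are at most $\sigma z$, the second because $(2y)^\sigma\ge2y\ge(1+\sigma)y$.

\begin{lemma}\label{clamp}
Let $J$ be a closed interval containing $z$. Replacing each of $v,u,w$ by its nearest point in $J$ does not increase $\phi(z;v,u,w)$. In particular, $\phi\ge0$.
\end{lemma}

\proof
If $z\notin(v,w)$, the value is $0$ before and after. Otherwise, we handle one end of $J$ at a time. By symmetry, it suffices to show that $\phi(z;v,\min\{u,w\},w)$ is nondecreasing in $w>z$. While $w>u$, this is~(\ref{grow}). When $w<u$, the pivot moves with $w$ and $A=(w-z)G^\sigma-(w-z)^s$. At $[v,w]=[0,1]$, the derivative of this expression in $w$ is $1+\sigma y-sy^\sigma$, which we compare with~(\ref{dB}).

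Since $y^\sigma\le1-\sigma z$, this derivative is at least $\sigma^2z$, which settles the case $y\ge1/2$. For $y\le1/2$, its excess over~(\ref{dB}), divided by $y^\sigma$, equals
\[
(1-\sigma)(1+\sigma y)\,y^{-\sigma}-s+\sigma2^\sigma .
\]
This is nonincreasing on $(0,1/2]$, and it is nonnegative at $y=1/2$ by the previous case. The last claim of the lemma follows by taking $J=\{z\}$.
\proofend

\paragraph{Stacking the arches.}
Assume that $n\ge3$. A {\em scaffold} on $I=[a,b]$ is an array $c=(c^k_i)$, with $0\le k<m$ and $0\le i\le k+1$, such that $c^k_0=a$, $c^k_{k+1}=b$, and
\[
c^k_i\le c^{k-1}_i\le c^k_{i+1}\qquad(1\le k<m,\ \ 0\le i\le k).
\]
In other words, it is a Gelfand--Tsetlin pattern with pinned sides. Each gap in row $k$ carries an arch whose pivot comes from row $k-1$. Writing $B(z;I)$ for $B(z;a,b)$, we define
\[
F_c(z)=-B(z;I)+\sum_{k=1}^{m-1}\lambda^{1-k}\sum_{i=0}^k\phi\bigl(z;c^k_i,c^{k-1}_i,c^k_{i+1}\bigr).
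\]
The use of geometrically weighted levels, each one funding the next, is inspired by the accounts of~\cite{sharp}. Here the levels pass down curvature.

\begin{lemma}\label{convex}
For every entry $u$ of the last row of $c$, the function $F_c(z)-\lambda^{1-m}|z-u|^s$ is convex on $I$. Moreover, $-B(\,\cdot\,;I)\le F_c\le0$, and $F_c$ has Lipschitz constant at most $\lambda\sigma|I|^\sigma$ on $I$.
\end{lemma}

\proof
By~(\ref{slope}) and its mirror image, the derivative of an arch can only jump upward at the ends of the arch. Thus $F_c'$ is absolutely continuous apart from finitely many upward jumps. Let $d_k$ be the distance from $z$ to row $k$. The pivot of the row-$k$ arch above $z$ is at distance at least $d_{k-1}$ from $z$. By~(\ref{curv}), for almost all $z$,
\[
\frac{F_c''}{s\sigma}\ \ge\ d_0^{\,\sigma-1}+\sum_{k=1}^{m-1}\Bigl(\lambda^{-k}d_k^{\,\sigma-1}-\lambda^{1-k}d_{k-1}^{\,\sigma-1}\Bigr)
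=\lambda^{1-m}d_{m-1}^{\,\sigma-1}\ \ge\ \lambda^{1-m}|z-u|^{\sigma-1}.
\]
This proves the first claim. It follows that $F_c$ is convex. It vanishes at $a$ and $b$, so $F_c\le0$. Since $\phi\ge0$, we have $F_c\ge-B(\,\cdot\,;I)$. Hence the end slopes of $F_c$ are no steeper than those of $B$, which gives the Lipschitz bound.
\proofend

Let $a=y_0\le\cdots\le y_{m+1}=b$ be the sorted positions of the agents. We say that $c$ {\em fits} them if $y_i\le c^{m-1}_i\le y_{i+1}$ for $0\le i\le m$. The key fact is that fitting costs nothing.

\begin{lemma}\label{fit}
For any scaffold $c$ on $[y_0,y_{m+1}]$, there is a scaffold $\hat c$ that fits the agents and satisfies $F_{\hat c}(y_j)\le F_c(y_j)$ for all $j$.
\end{lemma}

\proof
The array $\bar c^{\,k}_i=\max\{c^k_i,y_i\}$ is a scaffold. Fix $j$ and a row $k\ge1$. If $y_j$ lies in no open gap of the new row, that row contributes $0$ at $y_j$, which is no more than before. Otherwise, $\bar c^{\,k}_i<y_j<\bar c^{\,k}_{i+1}$ for some $i$. Then $y_i<y_j$, so $y_{i+1}\le y_j$, and therefore $\bar c^{\,k}_{i+1}=c^k_{i+1}$. The triple $(\bar c^{\,k}_i,\bar c^{\,k-1}_i,\bar c^{\,k}_{i+1})$ is thus the projection of $(c^k_i,c^{k-1}_i,c^k_{i+1})$ onto $[y_i,b]$, an interval that contains $y_j$. By Lemma~\ref{clamp}, $F_{\bar c}(y_j)\le F_c(y_j)$.

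The mirror image of this argument applies to $\hat c^{\,k}_i=\min\{\bar c^{\,k}_i,y_{i+m-k}\}$. For $k=m-1$, these entries lie in $[y_i,y_{i+1}]$.
\proofend

\section{Bounding the $s$-Energy}\label{bound}

Let $I_t$ be the smallest interval containing the agents at time $t$. Our potential is
\[
\Phi(t)=\min_c\ \sum_i\pi_i(t)\,F_c(x_i(t)),
\]
where $c$ ranges over the compact set of scaffolds on $I_t$. The argument has three parts.
\begin{itemize}
\item By Lemma~\ref{fit}, some optimal scaffold fits the agents, so its function $F_c$ has a singularity in every gap.
\item With that scaffold frozen, one averaging step lowers the sum by a multiple of $\ell_t$. Optimizing again can only lower it further.
\item The potential rises only when $I_t$ shrinks, and these rises telescope.
\end{itemize}
The second part rests on a sharpened form of Jensen's inequality.

\begin{lemma}\label{jensen}
Let $\kappa>0$ and $y_0\le\cdots\le y_N$. Suppose that each $[y_i,y_{i+1}]$ contains a point $u$ for which $F(z)-\kappa|z-u|^s$ is convex on $[y_0,y_N]$. Then, for any probability vector $q$,
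\[
\sum_jq_jF(y_j)-F\Bigl(\sum_jq_jy_j\Bigr)\ \ge\ \kappa\sigma\sum_{j<k}q_jq_k\,|y_j-y_k|^s .
\]
\end{lemma}

\proof
We first show that, for $z,u\in[v,w]$ and $v<w$,
\begin{equation}\label{Alow}
A(z;v,u,w)\ge\sigma G^{\sigma-1}(z-v)(w-z).
\end{equation}
Start from the interval with endpoints $z$ and $u$, where both $A$ and $(z-v)(w-z)$ vanish. Grow it to $[v,w]$, one end at a time. The factor $G^{\sigma-1}$ is smallest at the end of this process, so integrating~(\ref{grow}) and its mirror image gives~(\ref{Alow}).

We now use induction on $N$, the case $N=0$ being trivial. We may assume that the points are distinct and the $q_j$ positive. Put $M=q_0+q_1$, $\theta=q_1/M$, and $G=y_1-y_0$. Replace $y_0,y_1$ by their barycenter, with weight $M$. This preserves the mean and the hypothesis. By~(\ref{Alow}), $\sum_jq_jF(y_j)$ drops by at least $\kappa\sigma M\theta(1-\theta)G^s$. The sum over pairs drops by
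\[
M^2\theta(1-\theta)G^s+M\sum_{k\ge2}q_kJ_k ,
\]
where $J_k$ is the gap in Jensen's inequality for $|z-y_k|^s$ at the points $y_0,y_1$ with weights $1-\theta,\theta$. On $(y_0,y_1)$, the second derivative of $|z-y_k|^s$ is at most that of $|z-y_1|^s$. Hence
\[
J_k\le\bigl((1-\theta)-(1-\theta)^s\bigr)G^s\le\theta(1-\theta)G^s .
\]
The sum over pairs therefore drops by at most $M\theta(1-\theta)G^s$, which completes the induction.
\proofend

For the applications, we also need to handle orbits that obey the matrices only approximately. Call any sequence $x(1),\ldots,x(T+1)$ in $[0,1]^n$ {\em nested} if $I_{t+1}\subseteq I_t$ for all $t$. Given stochastic matrices and influences, define its energy by~(\ref{def}). Define its {\em error} as $U=\sum_tU_t$, where
\[
U_t=\sum_i\pi_i(t+1)\,\bigl|x_i(t+1)-(P_tx(t))_i\bigr| .
\]
An averaging system is nested and has error $0$, so the next result contains the upper bound of Theorem~\ref{main}.

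\begin{theorem}\label{forced}
Let $1<s\le2$. If $n\ge3$, every nested sequence satisfies $\En(s)\le\lambda^{n-2}(1+U)$. If $n\ge2$ and $U=0$, then $\En(s)\le\lambda^{n-2}/2s$.
\end{theorem}

\proof
Assume first that $n\ge3$. Let $c$ be an optimal scaffold at time $t$ that fits the agents. Apply Lemma~\ref{jensen} to $F_c$ and each row of $P_t$, with $\kappa=\lambda^{1-m}$, as Lemma~\ref{convex} allows. Since $\pi(t)=\pi(t+1)P_t$ and $F_c$ is $\lambda\sigma$-Lipschitz,
\[
\Phi(t)\ \ge\ \sigma\lambda^{1-m}\ell_t+\sum_i\pi_i(t+1)F_c(x_i(t+1))-\lambda\sigma U_t .
\]
Projecting the entries of $c$ onto $I_{t+1}$ gives a scaffold on $I_{t+1}$. By Lemma~\ref{clamp}, this raises no arch at any point of $I_{t+1}$. Let $Z_t$ be the random variable equal to $x_i(t)$ with probability $\pi_i(t)$. We obtain
\begin{equation}\label{step}
\sigma\lambda^{1-m}\ell_t\ \le\ \Phi(t)-\Phi(t+1)+\E\bigl[B(Z_{t+1};I_t)-B(Z_{t+1};I_{t+1})\bigr]+\lambda\sigma U_t .
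\end{equation}

To bound the expectation, take intervals $J\subseteq I\subseteq[0,1]$ and a random variable $Z\in J$ with mean $\mu$. Put
\[
\Psi_\mu([a,b])=\frac1{2s}\bigl(4(\mu-a)(b-\mu)\bigr)^{s/2}.
\]
We claim that
\begin{equation}\label{ends}
\E\bigl[B(Z;I)-B(Z;J)\bigr]\ \le\ \lambda\sigma\min\bigl\{\,|I|-|J|,\ \Psi_\mu(I)-\Psi_\mu(J)\,\bigr\}.
\end{equation}
Grow $J$ into $I$, one end at a time. By~(\ref{grow}), as the right end $b$ advances, $\E B(Z;a,b)$ increases at a rate of at most $\lambda\sigma(b-a)^{\sigma-1}(\mu-a)$. The factor $(b-a)^{\sigma-1}(\mu-a)$ is at most $1$. It is also at most $\partial_b\Psi_\mu$, because $4(\mu-a)(b-\mu)\le(b-a)^2$. The left end is symmetric, and~(\ref{ends}) follows.

By Lemma~\ref{convex}, $\Phi(1)\le0$. At the final time, put $\mu=\E Z_{T+1}$. Using Lemma~\ref{convex}, the concavity of $B$, and~(\ref{ends}) with $J=\{\mu\}$, we get
\[
-\Phi(T+1)\le B(\mu;I_{T+1})\le\lambda\sigma\min\bigl\{|I_{T+1}|,\Psi_\mu(I_{T+1})\bigr\}.
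\]
Summing~(\ref{step}) with the first term of each minimum gives $\En(s)\le\lambda^m(|I_1|+U)$. If $U=0$, all the $Z_t$ have the same mean $\mu$, and the second term gives $\En(s)\le\lambda^m\Psi_\mu(I_1)\le\lambda^m/2s$.

Finally, let $n=2$ and $U=0$. The variance $V_t$ of $Z_t$ is at most $|I_t|^2/4$. Whenever $|I_t|>0$,
\[
\ell_t=|I_t|^{s-2}(V_t-V_{t+1})\le\int_{V_{t+1}}^{V_t}(4\xi)^{s/2-1}d\xi .
\]
The integral over $[0,1/4]$ equals $1/2s$.
\proofend

\section{Applications}

Throughout this section, $n\ge3$.

\subsection{Arbitrary functions of the distance}

We prove the upper bound of Theorem~\ref{gauge} in a stronger form: every nested sequence satisfies
\begin{equation}\label{gaugeU}
\Ln(\omega)\le C_n\|\omega\|_n(1+U).
\end{equation}
We may assume that $\|\omega\|_n<\infty$, so that $\omega_j=\omega(e^{-j})$ tends to $0$. For $0<r\le1$,
\[
\omega(r)\le\sum_{j\ge0}(\omega_j-\omega_{j+1})\,\mathbf 1[r>e^{-j-1}]\le e\sum_{j\ge0}(\omega_j-\omega_{j+1})\,r^{1/(j+1)} .
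\]
Apply Theorem~\ref{forced} to each term, with $\sigma=1/(j+1)$ and hence $\lambda\le2(j+1)$. Summation by parts gives
\[
\Ln(\omega)\le e\,2^m(1+U)\sum_{j\ge0}\omega_j\bigl((j+1)^m-j^m\bigr).
\]
The term $j=0$ is $\omega(1)$. For $j\ge1$, the $j$-th term is at most $\int_{j-1}^j\omega(e^{-\xi})\xi^{m-1}d\xi$ times a constant depending on $n$. This proves~(\ref{gaugeU}).
\proofend

\subsection{Nonlinear couplings}

We prove the ``if'' part of Theorem~\ref{coupling}. Assume that $\|\omega\|_n<\infty$. Put $\gamma=1-\omega(1)$ and $\tilde\omega(r)=\gamma^{-1}\omega(\min\{1,r/\gamma\})$. Then $\tilde\omega\ge\omega$ and $\|\tilde\omega\|_n<\infty$. The next lemma says that, at small scales, the nonlinear errors stay small for all time.

\begin{lemma}\label{shadow}
There is $D_0\in(0,1]$ for which the following holds on every $n$-agent network. Let $(z(t))_{t\ge t_0}$ be nested, lie in an interval of length $D\le D_0$, and satisfy
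\begin{equation}\label{sub}
z_i(t+1)-(P_tz(t))_i\le\sum_jP_t(i,j)\,r_{ij}\,\tilde\omega(r_{ij}),\qquad r_{ij}=|z_i(t)-z_j(t)| .
\end{equation}
If $y$ is the linear orbit with $y(t_0)=z(t_0)$, then $z_i(t)\le y_i(t)+D/10$ for all $i,t$.
\end{lemma}

\proof
Fix $i$ and $T$, and let $\pi(T+1)$ be concentrated on $i$. Write the error as $U=U^++U^-$, according to the sign of the left side of~(\ref{sub}). Telescoping $\pi(t)z(t)$ gives
\[
z_i(T+1)-y_i(T+1)=U^+-U^- .
\]
In particular, $U^-\le U^++D$. Put $\eta=C_n\|\tilde\omega(D\,\cdot)\|_n$. Because the diagonal entries are at least $1/2$, inequality~(\ref{sub}) implies $U^+\le2\Ln(\tilde\omega)$. By~(\ref{gaugeU}), rescaled to an interval of length $D$,
\[
U^+\le2\eta(D+U)\le4\eta(D+U^+).
\]
By dominated convergence, $\eta\to0$ as $D\to0$. Hence $U^+\le D/10$ for small $D$.
\proofend

Orbits of~(\ref{nonlin}) are nested, since each step takes convex combinations. If $x$ is such an orbit, then both $x$ and $1-x$ satisfy~(\ref{sub}).

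Suppose that $f$ synchronizes on a given network. Fix $t_0$, and start both dynamics from the same point of $\{0,D_0\}^n$. By Lemma~\ref{shadow}, the two orbits stay within $D_0/10$ of each other, so the linear one eventually has diameter below $D_0/2$. By convexity and scaling, some product $P_T\cdots P_{t_0}$ halves the diameter of every vector. This holds for every $t_0$, so the linear coupling synchronizes.

Conversely, suppose that along some orbit of~(\ref{nonlin}) the intervals $I_t$ shrink to $[a,b]$, with $a<b$. Choose a positive $D\le D_0$ with $2D<b-a$. Choose $t_0$ so that the endpoints of $I_{t_0}=[a_0,b_0]$ are within $D/10$ of $a$ and $b$. Put $\beta=b_0-D$ and $z_i(t)=(x_i(t)-\beta)_+$. This sequence is nested and lies in $[0,D]$.

We check~(\ref{sub}). It is obvious if $x_i(t+1)\le\beta$. Otherwise, its left side equals
\[
\sum_jP_t(i,j)\Bigl[f(x_j-x_i)-(x_j-x_i)-(\beta-x_j)_+\Bigr],
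\]
with all positions taken at time $t$. The bracket is nonpositive if $x_j\ge x_i$. If $r=x_i-x_j>0$, the bracket equals $r\omega(r)-(\beta-x_j)_+$. Since $(\beta-x_j)_+\ge r-r_{ij}$, this can be positive only if $r<r_{ij}/\gamma$. In that case it is at most $r\omega(r)\le r_{ij}\tilde\omega(r_{ij})$, as required.

At all times, $\max_iz_i(t)\ge0.9D$, so Lemma~\ref{shadow} gives $\max_iy_i(t)\ge0.8D$. Thus every product $P_T\cdots P_{t_0}$ has a row with weight at least $0.8$ on the set $S=\{j:x_j(t_0)>b_0-D\}$. By symmetry, it also has a row with weight at least $0.8$ on $\{j:x_j(t_0)<a_0+D\}$, which is disjoint from $S$. The linear orbit started at time $t_0$ from the indicator of $S$ therefore keeps a diameter of at least $0.6$.
\proofend

\section{The Lower Bound Proofs}\label{lower}

\noindent{\bf A.}\
We complete the proof of Theorem~\ref{main}, using only moves of the cup game. It is easiest to describe them in reverse time. A configuration consists of at most $n$ atoms in $[0,1]$, of total mass $1$. A {\em split} replaces an atom by two pieces with the same total mass and barycenter. Each piece either becomes an atom or joins an atom already at its position. Played backward, a split is a single pour, except when both pieces join existing atoms. In that case it consists of two pours into an empty cup, the first of which earns nothing.

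A split into masses $p,q$ at distance $r$ raises the variance by $r^2pq/(p+q)$. Fix a continuous function $h\ge0$ on $[0,1]$, and say that the split {\em earns} this increase times $h(r)$. Let $\xi_0,\xi_1,\ldots$ be independent and uniform in $[0,1]$, and put
\[
h_k(y)=\E\,h\Bigl(y\prod_{i=1}^k\min\{\xi_i,\tfrac12\}\Bigr).
\]
Then $h_0=h$ and
\begin{equation}\label{rec}
y\,h_k(y)=\int_0^{y/2}h_{k-1}(r)\,dr+\frac y2\,h_{k-1}\Bigl(\frac y2\Bigr).
\end{equation}

Consider an atom at distance $g>0$ from a stationary atom, the {\em anchor}. A {\em retreat} to distance $g'>g$ is a sequence of splits that moves a fraction $g/g'$ of its mass to distance $g'$, on the same side, and adds the rest to the anchor. All pieces must stay between the anchor and the final position. A retreat raises the variance by $g(g'-g)$ per unit of initial mass.

\begin{lemma}\label{retreat}
For any $k\ge0$ and $\eps>0$, some retreat uses at most $k+2$ atoms at a time, anchor included, and earns at least $g\int_g^{g'}h_k(y)\,dy-\eps$ per unit of initial mass.
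\end{lemma}

\proof
Place the anchor at $0$ and a unit mass at $g$. Cut $[g,g']$ into steps of small length $\eta$. One step takes an atom of mass $g/y$ from $y$ to $y'=y+\eta$. If $k=0$, we split the atom between $0$ and $y'$. This earns $g\eta\,h(y')$, and we conclude by letting $\eta\to0$.

If $k>0$, a step has three phases. The retreats within it are supplied by induction. Each uses at most $k+1$ atoms while one more atom waits.
\begin{enumerate}
\item Split the atom evenly between $y'$ and $y-\eta$. Call the second piece the {\em helper}.
\item With the atom at $y'$ as its anchor, let the helper retreat from distance $2\eta$ to distance $y'/2$. This earns at least $(g\eta/y)\int_{2\eta}^{y'/2}h_{k-1}$, up to an arbitrarily small loss. The helper now has mass $M=2g\eta/yy'$.
\item Let the helper retreat alternately from $y'$ and from $0$, each time by a tiny amount $\delta$. Its mass decays geometrically. After many such retreats, split what is left of it between $0$ and $y'$.
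\end{enumerate}
The third phase raises the variance by $M(y'/2)^2=(g\eta/y)(y'/2)$. All but an arbitrarily small part of this comes from retreats at distances within $\delta$ of $y'/2$. Up to an arbitrarily small loss, the phase thus earns at least $(g\eta/y)(y'/2)\,h_{k-1}(y'/2)$.

The barycenter is preserved, so the atom at $y'$ ends with mass $g/y'$. By~(\ref{rec}), the step earns at least $g\eta\,(h_k(y)-o(1))$ as $\eta\to0$, uniformly in $y\in[g,g']$. Summing over the steps proves the lemma.
\proofend

Now start with two atoms of mass $1/2$, close together and symmetric about $1/2$. Using Lemma~\ref{retreat} with $k=m$, let them take turns retreating from each other by equal small amounts, until they reach $0$ and $1$. Whenever they are symmetric and at distance $y$, the variance is $y^2/4$. The supremum of the earnings is therefore at least
\begin{equation}\label{law}
\int_0^1h_m(y)\,\frac y2\,dy=\frac14\,\E\,h(W),\qquad W=\sqrt{\xi_0}\ \prod_{i=1}^m\min\{\xi_i,\tfrac12\}.
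\end{equation}
By monotone convergence, this remains true for any lower semicontinuous $h\ge0$ on $(0,1]$. For $h(r)=r^{s-2}$, the earnings are the $s$-energy. We have $\E\,\xi_0^{(s-2)/2}=2/s$ and
\[
\E\min\{\xi_1,\tfrac12\}^{s-2}=\int_0^{1/2}r^{s-2}dr+2^{1-s}.
\]
The last quantity equals $\lambda$ if $s>1$ and is infinite if $s\le1$. Theorem~\ref{main} follows.
\proofend

\noindent{\bf B.}\
We prove the lower bound of Theorem~\ref{gauge}. A single move shows that $\Ln_n(\omega)\ge\omega(1)/4$. Next, we may replace $\omega$ by its left-continuous version, which is no larger and has the same integrals. Apply~(\ref{law}) to $h(r)=\omega(r)/r$, and keep only the event that $\xi_0\ge1/4$ and $\xi_1,\ldots,\xi_m\le1/2$. A product of $m$ uniform variables has density $(\ln\frac1r)^{m-1}/(m-1)!$. Hence, with $\kappa=2^{-m-1}$ and some $c>0$ depending on $n$,
\[
\Ln_n(\omega)\ \ge\ c\int_0^1\omega(\kappa r)\Bigl(\ln\frac1r\Bigr)^{m-1}\frac{dr}r\ \ge\ c\,2^{1-m}\int_0^{\kappa^2}\omega(r)\Bigl(\ln\frac1r\Bigr)^{m-1}\frac{dr}r .
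\]
The missing integral over $[\kappa^2,1]$ is at most a constant times $\omega(1)$, so the two lower bounds together give the theorem.
\proofend

\noindent{\bf C.}\
We prove the ``only if'' part of Theorem~\ref{coupling}. Assume that $\|\omega\|_n=\infty$. The idea is that each extra agent integrates the nonlinearity once more against $dr/r$.

A {\em speed} is a continuous function $R:[0,1]\to(0,\infty)$ such that $R(0)=1$ and $R-1$ does not change sign. Let $\varphi_\tau$ be the flow of $\dot g=-gR(|g|)$ on $[-1,1]$. Consider $k+2$ agents, among them a stationary {\em target} and a {\em mover}, and let $g$ be the mover's position minus the target's. We call $R$ {\em $k$-realizable} if, for all $\tau,\eta>0$, there is a finite sequence of stochastic matrices, with diagonal at least $1/2$, that has the following effect. From every state in $[0,1]^{k+2}$, the gap ends within $\eta$ of $e^{-\tau}g$ under the linear coupling, and within $\eta$ of $\varphi_\tau(g)$ under $f$.

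We use the convergence of Euler's method in the following form. If $\theta\to0$ and $\rho\to R$ uniformly, then $\lfloor\tau/\theta\rfloor$ iterations of $g\mapsto g(1-\theta\rho(|g|))$ converge uniformly to $\varphi_\tau$. Indeed, each iteration increases $\int_{|g|}^1dr/(rR(r))$ by $\theta(1+o(1))$, uniformly in $g\ne0$. In particular, letting the mover repeatedly put weight $\theta$ on the target shows that $R_0=1-\omega$ is $0$-realizable.

Suppose that $R$ is $k$-realizable. Add one more agent, the helper, and define a {\em round} with parameter $L$:
\begin{enumerate}
\item The helper puts weight $1/2$ on the target for many steps, and so comes arbitrarily close to it.
\item The helper approaches the mover, using a realization of $R$ with $\tau=L$.
\item The mover puts weight $1/2$ on the helper for one step.
\end{enumerate}
Put $\theta=e^{-L}/2$. Up to an arbitrarily small uniform error, a round maps $g$ to $g(1-\theta)$ under the linear coupling, and to $g-\frac12f(\varphi_L(g))=g(1-\theta\rho_L(|g|))$ under $f$. For $g>0$, we have $L=\int_{\varphi_L(g)}^gdr/(rR(r))$, and so
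\begin{equation}\label{rho}
\rho_L(g)=\bigl(1-\omega(\varphi_L(g))\bigr)\exp\int_{\varphi_L(g)}^g\Bigl(\frac1{R(r)}-1\Bigr)\frac{dr}r .
\end{equation}
Both maps are continuous, so any fixed number of rounds can also be carried out with arbitrarily small error. Note that $\varphi_L\to0$ uniformly as $L\to\infty$.

If $\int_0^1|R-1|\,dr/r$ is finite, then $\rho_L$ converges uniformly to the speed
\[
R^+(g)=\exp\int_0^g\Bigl(\frac1{R(r)}-1\Bigr)\frac{dr}r ,
\]
which is therefore $(k+1)$-realizable. It satisfies $|R^+(g)-1|\ge c\int_0^g|R-1|\,dr/r$ for some $c>0$. Define $R_{k+1}=R_k^+$ for as long as the integrals are finite. By Fubini's theorem, $\int_0^1|R_k-1|\,dr/r$ is at least a positive multiple of $\int_0^1\omega(r)(\ln\frac1r)^k\,dr/r$. Since $\|\omega\|_n=\infty$, the integral diverges for some $k\le n-3$.

Consider the rounds built from this $R_k$. They use $k+3\le n$ agents. Fix $0<\eps<1/4$. By~(\ref{rho}), as $L\to\infty$, the function $\rho_L$ tends uniformly on $[\eps,1]$ to $\infty$ or to $0$, according to the sign of $R_k-1$. Let $\bar\rho$ be its minimum on $[\eps,1]$ in the first case, and its maximum in the second. Perform $N=\lceil1/(\theta\sqrt{\bar\rho})\rceil$ rounds. One of $N\theta$ and $N\theta\bar\rho$ then tends to $\infty$, and the other tends to $0$. For large $L$, one of the two couplings thus brings every gap below $\eps$, while the other changes any gap of size at least $1/2$ by less than $\eps$. Which coupling is the fast one does not depend on $\eps$. Finish by letting all the remaining agents follow the target until they are within $\eps$ of it.

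Concatenate these stages for $\eps=2^{-j}/10$, $j=1,2,\ldots$, to form a network. The fast coupling synchronizes on it. Under the slow coupling, an initial gap of $1$ still exceeds $0.9$ at the end of every stage, so that coupling does not synchronize.
\proofend

\end{document}
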